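# Inference-Time Amplification Without a Progress Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a judge recognize progress in order to amplify a weak reasoning model, or is it enough to recognize mistakes? We answer this in the valid-state model of Sunkaraneni et al. (2026). A hidden rank is at most $L$, the proposer lowers it with probability at least $\alpha$, and a noisy pairwise judge is only required to prefer safe steps to fatal ones. Calls are independent and the parameters are known. Let $n=\lfloor 1/\alpha\rfloor$, and suppose first that safe steps never raise the rank.

If finished solutions are always correct, then at fixed judge edge and confidence the optimal number of calls is $\binom{L+n}{n}$, up to a factor polynomial in $L$ and $n$. For fixed $\alpha$ it is $\widetilde\Theta(L^n)$. If finished solutions can be wrong, the optimal trajectory length for failure probability $\delta$ is $\Theta(L^n/\delta^{n-1})$, even with unlimited backtracking, for fixed $\alpha\le1/2$, $L\ge n$ and $e^{-L}\le\delta\le1/4$.

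If instead safe steps can raise the rank by up to $b\ge1$, the cost is nearly linear in $L$ for fixed $\alpha>(b+1)/(b+2)$ and at least exponential for fixed $\alpha<(b+1)/(b+2)$.

## 1 Introduction

A reasoning step can be harmless and still be useless. An agent can reread a file or restate the problem without damaging its solution and without getting closer to one.

Sunkaraneni et al. (2026) prove that a committee of weak proposers and judges reliably solves multi-step tasks at polynomial cost. Their judge must favor *progressing-sound* actions, which keep the solution valid and also decrease a rank. These are two different abilities. Spotting an error is often a local matter, whereas the rank measures the distance to a solution that nobody has found yet. We therefore ask:

> *What does amplification cost when the judge can recognize mistakes but not progress?*

Such a judge may always rank harmless steps first, and following its favorite then stalls the search. Moving down its ranking is dangerous, because comparisons do not show where the safe steps end. The ordering "first $a$, then $a'$" fits a state where $a$ is idle and $a'$ makes progress. It equally fits a state where $a$ makes progress and $a'$ is fatal.

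The bound on the rank resolves this dilemma. One can randomize over the ranking so that, at every valid state, a fatal step is at most about $\eta$ times as likely as a progressing one. If the rank never rises, progress happens at most $L$ times. The total risk is then at most about $\eta L$, however many idle steps occur. The price is paid in time, and we determine it.

**Contributions.** Write $n=\lfloor1/\alpha\rfloor$. The first two results assume that safe steps never raise the rank.

(i) **The cost of amplification is a binomial coefficient.** When finished solutions are always correct, the optimal number of calls at fixed edge and confidence is $\binom{L+n}{n}$, up to a polynomial factor. For comparison, a progress-aware judge needs $\mathrm{poly}(L,1/\alpha)$ calls, and blind resampling can need $\alpha^{-L}$ rollouts.

(ii) **Without final verification, reliable trajectories must be long.** For fixed $\alpha\le1/2$, $L\ge n$ and $e^{-L}\le\delta\le1/4$, the optimal length is $\Theta(L^n/\delta^{n-1})$. This holds although a correct trajectory of at most $L$ steps always exists.

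(iii) **We locate the source of the cost.** An absolute critic, or a comparator whose bias against progress is known to be smaller than its edge, restores nearly linear dependence on $L$. Allowing safe steps to lose ground creates a sharp coverage threshold.

## 2 Related Work

**Amplification with step-level judges.** We take the model, the all-pairs committee and the Copeland-score argument from Sunkaraneni et al. (2026). Other analyses treat rejection sampling with a process verifier (Botta et al., 2025), backtracking with approximate values (Rohatgi et al., 2025), and amplification with learned step verifiers (Balcan et al., 2026). These rely on pointwise verdicts or values. Our judge is purely relative and may systematically oppose progress.

**Rewarding useless steps.** Gao et al. (2024) find that process reward models can be exploited by repeating correct but unnecessary steps. Setlur et al. (2024) observe trained policies that merely rephrase the question, and argue that process rewards should measure progress. Both papers change the reward. We keep the flawed judge and determine what search can achieve with it.

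**Concurrent reachability games.** The closest mathematics concerns the game *Purgatory* (Hansen, Koucký and Miltersen, 2009; Hansen, Ibsen-Jensen and Miltersen, 2011). A player guesses a hidden number. A match advances, an overshoot loses, and an undershoot restarts the game.

Giving geometrically small probabilities to riskier moves is a standard idea in such games, whose study goes back to Everett (1957), and we borrow it. Hansen et al. (2011, Theorem 6) show that with one position, $m\ge2$ actions and $T$ rounds, the value is below $1-(1-1/m)(mT)^{-1/(m-1)}$. Our exponent $n-1$ on $1/\delta$ is the counterpart of theirs.

Their lower bounds concern a player who sees the current position and cannot retract a move. Our searcher does not see its rank but can branch and backtrack freely, so our lower bounds need different constructions.

## 3 Committee Search with a Validity-Only Judge

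**Definition 1 (Valid-state system; Sunkaraneni et al., 2026).** Actions move deterministically between states. Some states, including the root, are *valid*. Some valid states are *terminal* and carry a correct solution. A *rank* $d$ maps valid states to $\{0,\dots,L\}$ and vanishes exactly on terminal states. We take $L\ge1$.

At a valid nonterminal state, an action is *fatal* if it leads to an invalid state and *safe* otherwise. A safe action is *progressing*, *idle* or a *setback* according to whether it lowers, preserves or raises the rank.

The following assumptions apply at every valid nonterminal state. Nothing is assumed at invalid states. All calls use fresh independent randomness.

**Assumption 1 (Coverage).** The proposer returns a progressing action with probability at least $\alpha\in(0,1]$.

**Assumption 2 (Validity-only comparator).** Given a safe and a fatal action, in either order, the comparator picks the safe one with probability at least $1/2+\sigma$, where $\sigma>0$.

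**Assumption 3 (No setbacks).** No safe action raises the rank.

Assumption 2 leaves all other preferences free. They may be intransitive, and they may favor idle actions. Section 7 relaxes Assumption 3. Throughout,
$$n=\lfloor1/\alpha\rfloor,\qquad \phi=n+1-1/\alpha\in(0,1].$$

**Protocols.** A protocol knows $L,\alpha,\sigma$ and may be adaptive and randomized. It has *seen* the root and the result of every proposed action. It may call the proposer at any seen unfinished state, and it may compare any two actions proposed at the same state. It returns a seen state, and succeeds if that state is terminal.

**Stopping.** Validity and rank are hidden, but the protocol observes which seen states are *finished*. A valid state is finished exactly when it is terminal. There are two conventions for invalid states.

- Under *verified stopping*, no invalid state is finished. This is the literal reading of the source model, and it fits tasks with an accessible final checker.
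- Under *unverified stopping*, an invalid state may also be finished, with a wrong answer. This fits tasks with hidden tests.

## 4 Amplification by Graded Risk

The Copeland winner of a pool is the candidate that wins the most pairwise majorities. Under Assumption 2 it can be idle whenever the pool contains an idle action, so enlarging the pool can slow the search. We use the whole Copeland ranking instead.

**Graded committee.** Given a risk level $\eta\in(0,1)$, set
$$p=\frac{\phi\,\eta^{n-1}}{4n},\qquad \varepsilon=\frac{p\eta}{L},\qquad g=\Big\lceil\frac{40\ln(2/\varepsilon)}{\alpha^2\phi^2}\Big\rceil,\qquad k=\big\lfloor(n+1-\phi/2)\,g\big\rfloor .$$
Let $r$ be the least odd integer that is at least $\ln(2k^2/\varepsilon)/(2\sigma^2)$. Note that $k\ge ng$. At each unfinished state:

1. Draw $k$ proposals and decide every pair by a majority of $r$ votes.
2. Sort the candidates by their number of wins, best first.
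3. Split the first $ng$ positions into $n$ consecutive blocks of size $g$.
4. Choose block $i$ with probability proportional to $\eta^{i-1}$, and apply a uniformly random candidate from it.

**Lemma 1 (Risk is proportional to progress).** *Under Assumptions 1 and 2, let $P$ and $F$ be the probabilities that the graded committee applies a progressing and a fatal action at a valid nonterminal state. Then*
$$P\ge p\quad\text{and}\quad F\le\kappa P,\qquad\text{where } \kappa=\frac{\eta}{1-\eta}+\frac{\eta}{L}.$$

The protocol never learns where the safe candidates end. Wherever that boundary lies, a block's worth of progressing candidates is very likely to precede it, and moving down by one block multiplies the weights by at most $\eta$.

**Theorem 1 (Amplification without a progress signal).** *Under Assumptions 1–3 and either stopping convention, the graded committee reaches a terminal state within $T$ steps with probability at least*
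$$(1-\eta)^{L+1}\;\mathbb P\big(\mathrm{Bin}(T,p)\ge L\big).$$

The first factor accounts for fatal steps and does not deteriorate with $T$. The second accounts for running out of time. The next two sections give two choices of $\eta$, each with a corresponding lower bound against all protocols.

## 5 Verified Stopping and the Binomial Law

Under verified stopping, a failed run can be restarted. For fixed $\alpha$, a run takes on the order of $L\eta^{1-n}$ steps and succeeds with probability at least of order $(1-\eta)^{L+1}$. Balancing the two produces a binomial coefficient.

**Theorem 2 (Optimal number of calls).** *Consider systems satisfying Assumptions 1–3 with verified stopping, and let $\delta\le1/2$.*

*(i) The graded committee with $\eta=n/(L+n+1)$ and restarts succeeds with probability at least $1-\delta$ using at most*
$$\binom{L+n}{n}\cdot\mathrm{poly}\big(n,1/\phi,1/\sigma,\log(2L)\big)\cdot\log(1/\delta)$$
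*calls. The dependence on $1/\phi$ can be replaced by a factor $L+1$.*

*(ii) Every protocol that makes at most $N$ proposer calls succeeds with probability at most*
$$N\Big/\Big(\tbinom{L+n}{n}-1\Big)$$
*on some such system. This holds even with a noiseless comparator and free access to a real score that places every valid state above every invalid state.*

For fixed $\alpha,\sigma,\delta$, the cost is $\widetilde\Theta(L^{\lfloor1/\alpha\rfloor})$. Up to logarithms, it is linear for $\alpha>1/2$, quadratic for $1/3<\alpha\le1/2$, cubic for $1/4<\alpha\le1/3$, and so on.

Part (ii) covers beam search, tree search and comparisons across branches. Its score separates valid from invalid states perfectly, and only the threshold is hidden. There are $\binom{L+n}{n}-1$ possible thresholds, and each visited state tests just one.

**Corollary 1 (Polynomial-resource regime).** *In the setting of Theorem 2, fix $\sigma$ and $\delta$. Along a sequence of parameters $(L,\alpha)$, the optimal number of calls is polynomial in $L+1/\alpha$ if and only if $\min\{L,1/\alpha\}$ is bounded.*

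The polynomial-resource guarantee of Sunkaraneni et al. thus survives at constant coverage. It fails once depth and inverse coverage both grow.

## 6 Unverified Stopping and Long Trajectories

When wrong answers can look finished, the protocol cannot recognize and discard a failed run. The returned trajectory must itself carry little risk.

**Theorem 3 (Optimal trajectory length).** *Consider systems satisfying Assumptions 1–3 with unverified stopping, and let $\delta\le1/4$.*

*(i) One run of the graded committee with $\eta=\delta/(4L)$ succeeds with probability at least $1-\delta$ within*
$$T=\Big\lceil\frac{8n}{\phi}\Big(L+4\ln\frac2\delta\Big)\Big(\frac{4L}{\delta}\Big)^{n-1}\Big\rceil$$
*steps. Each step uses $\mathrm{poly}(n,1/\phi,1/\sigma,\log(L/\delta))$ calls.*

*(ii) Suppose $\alpha\le1/2$ and $L\ge n$. For every protocol, however many calls it makes, there is such a system with a noiseless comparator on which it has probability less than $1-\delta$ of succeeding with a trajectory of length at most*
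$$\lfloor L/n\rfloor^{\,n}\big/(4\delta)^{n-1}.$$

For fixed $\alpha\le1/2$, $L\ge n$ and $\delta\ge e^{-L}$, the bounds match at $\Theta(L^n/\delta^{n-1})$.

Every returned action costs at least one proposer call. At fixed $L\ge n\ge2$, worst-case error therefore cannot fall faster than a power of the compute budget, although the judge never makes a mistake about validity.

## 7 Absolute Signals and Setbacks

The cost above comes from the lack of a usable boundary between fatal and progressing actions. Two kinds of judge provide one.

**Proposition 1 (A boundary restores linear length).** *Suppose Assumptions 1 and 3 hold, together with one of the following at every valid nonterminal state.*

*(a) A critic never rejects a safe action, and rejects each fatal action with probability at least a known $\beta>0$.*

*(b) Assumption 2 holds, and no safe action beats a progressing action with probability above $1/2+\tau$, for a known $\tau\in[0,\sigma)$.*

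*Then, under either stopping convention, $O((L+\log(1/\delta))/\alpha)$ rounds suffice for success probability $1-\delta$. The number of calls per round is polynomial in $1/\alpha$, $\log(2L/\delta)$, and $1/\beta$ or $1/(\sigma-\tau)$, respectively.*

Part (a) is ordinary stepwise rejection sampling. Critics and comparators both give polynomial amplification when they recognize progress. Together with Theorem 2, part (a) shows that they can be exponentially far apart when they recognize only validity: take $1/\alpha=L$.

In the other direction, Assumption 3 cannot be dropped. If the rank can rise, progress can occur any number of times, and charging risk to progress no longer bounds the total.

**Theorem 4 (Coverage threshold with setbacks).** *Keep Assumptions 1 and 2, but let safe actions raise the rank by at most an integer $b\ge1$. Fix $\alpha,\sigma,b$, and let $\alpha_b=(b+1)/(b+2)$.*

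*(i) If $\alpha>\alpha_b$, then under either stopping convention $O(L+\log(1/\delta))$ steps, each using $\mathrm{polylog}(2L/\delta)$ calls, suffice for success probability $1-\delta$.*

*(ii) If $\alpha<\alpha_b$, then worst-case success probability $1/2$ requires $e^{\Omega(L)}$ proposer calls as $L\to\infty$, even under verified stopping.*

*(iii) If $\alpha\le1/2$, $L\ge4$ and stopping is unverified, then every protocol has worst-case success probability at most $2^{1-\lfloor L/2\rfloor}$, whatever its budget.*

For unit setbacks, the threshold for efficient amplification is coverage $2/3$.

## 8 Discussion and Limitations

A judge that detects only mistakes can still amplify a weak proposer, provided safe steps lose no ground and a bound on the rank is known. Coverage then sets the degree of the running time. With a progress-aware judge, it affects only a multiplicative factor.

The results are theoretical and worst-case. The lower bounds are black-box, and their judge opposes progress as firmly as it opposes errors. Proposition 1(b) identifies the comparison that matters for a real judge, namely its bias $\tau$ against progress versus its edge $\sigma$. We have not measured these quantities.

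Three gaps remain. Theorem 2 is tight only up to its stated overhead. Theorem 3 leaves a factor of order $\log(1/\delta)/L$ when $\delta<e^{-L}$. Theorem 4 does not treat $\alpha=\alpha_b$.

## References

- M.-F. Balcan, A. Blum, K. Fragkia, Z. Li and D. Sharma. Verify to amplify: Improving reasoning via learned chain-of-thought verification. arXiv:2603.03538, 2026.
- E. Botta et al. On the query complexity of verifier-assisted language generation. arXiv:2502.12123, 2025.
- H. Everett. Recursive games. *Contributions to the Theory of Games III*, 1957.
- J. Gao et al. On designing effective RL reward at training time for LLM reasoning. arXiv:2410.15115, 2024.
- K. A. Hansen, R. Ibsen-Jensen and P. B. Miltersen. The complexity of solving reachability games using value and strategy iteration. *CSR*, 2011. arXiv:1007.1812.
- K. A. Hansen, M. Koucký and P. B. Miltersen. Winning concurrent reachability games requires doubly-exponential patience. *LICS*, 2009.
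- D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
- A. Setlur et al. Rewarding progress: Scaling automated process verifiers for LLM reasoning. arXiv:2410.08146, 2024.
- V. Sunkaraneni, P. Beneventano, R. Neumarker, T. Poggio and T. Galanti. Inference-time amplification of weak reasoning models. arXiv:2605.14163, 2026.

## Appendix A: Proofs

We use Hoeffding's inequality and the Chernoff bound $\mathbb P(X\le y)\le\exp(-(\mu-y)^2/(2\mu))$ for a binomial variable $X$ with mean $\mu\ge y$.

All lower bounds use *word systems*. States are words over an alphabet $\{1,\dots,M\}$, the root is the empty word, and an action appends a letter. The proposer draws a uniform letter. The comparator returns the smaller letter and breaks ties by a fair coin.

If the safe letters form an initial segment of the alphabet at every valid nonterminal word, then Assumption 2 holds with $\sigma=1/2$. The proposer and comparator reveal nothing about validity, so only the finished flags can carry information.

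### A.1 Proof of Lemma 1

Call a pool *good* if it contains at least $g$ progressing candidates and every safe candidate wins its majority vote against every fatal candidate.

**The pool is good with probability at least $1-\varepsilon$.** We have $n+1-\phi/2=1/\alpha+\phi/2$ and $g\ge4/\phi$. The number of progressing candidates is therefore binomial with mean
$$\mu\ge\alpha k\ge g+\alpha(\phi g/2-1)\ge g(1+z),\qquad z=\alpha\phi/4\le1/4.$$
The function $(\mu-g)^2/(2\mu)$ increases for $\mu\ge g$. Hence fewer than $g$ candidates are progressing with probability at most
$$\exp\Big(-\frac{gz^2}{2(1+z)}\Big)\le\exp\Big(-\frac{g\alpha^2\phi^2}{40}\Big)\le\frac\varepsilon2 .$$
Some safe–fatal majority is wrong with probability at most $k^2e^{-2r\sigma^2}\le\varepsilon/2$.

**Selection from a good pool.** Suppose the pool has $v$ safe candidates, so $g\le v\le k$. Each safe candidate has at least $k-v$ wins, and each fatal candidate has at most $k-v-1$. The safe candidates thus occupy positions $1,\dots,v$.

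Let $f(x)$ be the probability of choosing position $x$, with $f(x)=0$ for $x>ng$. Then $f$ is nonincreasing, and $f(x+g)\le\eta f(x)$ for all $x\ge1$. Put
$$W=\sum_{x=v-g+1}^{v}f(x),\qquad D=\sum_{x>v}f(x).$$
A fatal action is chosen with probability $D$. At least $g$ of the first $v$ positions are progressing, so by monotonicity a progressing action is chosen with probability at least $W$. Shifting by $g$ gives
$$D=\sum_{x>v-g}f(x+g)\le\eta(W+D),\qquad\text{so}\qquad D\le\frac{\eta}{1-\eta}\,W.$$

Monotonicity also gives $W\ge\sum_{x=k-g+1}^{k}f(x)$. This range contains $(n+1)g-k\ge\phi g/2$ positions of block $n$, and each has probability at least $\eta^{n-1}/(ng)$. Hence $W\ge2p$.

**Averaging over the pool.** Since $\varepsilon\le1/4$, we get $P\ge2p(1-\varepsilon)\ge p$. Moreover $F\le\frac{\eta}{1-\eta}P+\varepsilon$, and $\varepsilon=p\eta/L\le P\eta/L$. ∎

### A.2 Proof of Theorem 1

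Let $G_t(\ell)=\mathbb P(\mathrm{Bin}(t,p)\ge\ell)$ and $V_t(\ell)=(1+\kappa)^{-\ell}G_t(\ell)$. Both are nonincreasing in $\ell$. We show by induction on $t$ that, from any valid state of rank $\ell$, the committee succeeds within $t$ steps with probability at least $V_t(\ell)$.

This is immediate if $\ell=0$ or $t=0$. Otherwise, Assumption 3 says that the next action is progressing, idle or fatal. By induction and Lemma 1, the success probability is at least
$$
\begin{aligned}
&P\,V_{t-1}(\ell-1)+(1-P-F)\,V_{t-1}(\ell)\\
&\quad\ge(1+\kappa)^{-\ell}\Big[G_{t-1}(\ell)+(1+\kappa)P\,\big(G_{t-1}(\ell-1)-G_{t-1}(\ell)\big)\Big]\\
&\quad\ge(1+\kappa)^{-\ell}\Big[G_{t-1}(\ell)+p\,\big(G_{t-1}(\ell-1)-G_{t-1}(\ell)\big)\Big]=V_t(\ell).
\end{aligned}
$$

The root has rank at most $L$, so the committee succeeds with probability at least $V_T(L)$. Finally, $1+\kappa\le(1+\eta/L)/(1-\eta)$, which gives
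$$(1+\kappa)^{-L}\ge(1-\eta)^Le^{-\eta}\ge(1-\eta)^{L+1}.\qquad∎$$

### A.3 Proof of Theorem 2

**Upper bound.** Restart every $T=\lceil2L/p\rceil$ steps and return the first finished state. The waiting time for $L$ successes in Bernoulli($p$) trials has mean $L/p$, so $G_T(L)\ge1/2$ by Markov's inequality. Each run therefore succeeds with probability at least $(1-\eta)^{L+1}/2$. The total number of steps needed is
$$O\Big(\frac{nL}{\phi}\,\eta^{1-n}(1-\eta)^{-L-1}\log\frac1\delta\Big).$$

The distribution $\mathrm{Bin}(L+n+1,\eta)$ has mean and mode $n$. By Markov's inequality, the values $0,\dots,2n-1$ carry at least half of its mass, so the mode has mass at least $1/(4n)$. Therefore
$$\eta^{1-n}(1-\eta)^{-L-1}\le4n\eta\binom{L+n+1}{n}=\frac{4n^2}{L+1}\binom{L+n}{n}.$$
The number of steps is thus $O\big(n^3\phi^{-1}\binom{L+n}{n}\log(1/\delta)\big)$.

Each step uses $k+r\binom k2$ calls. This has the stated polynomial size, because $1/\alpha<n+1$ and $\ln(2/\varepsilon)=O(n\log(2L)+\log(1/\phi))$.

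To remove $\phi$, run the protocol with the weaker coverage bound $1/(n+1)$. This replaces $(n,\phi)$ by $(n+1,1)$, and $\binom{L+n+1}{n+1}\le(L+1)\binom{L+n}{n}$.

**The hard family.** Use a word system on $\{1,\dots,n\}$. Give each word $w$ a counter vector $c(w)=(c_n,\dots,c_1)$, which is zero at the root. Appending $i$ increments $c_i$ and resets $c_{i-1},\dots,c_1$ to zero. Order the vectors lexicographically, with $c_n$ most significant.

The hidden parameter is a vector $\theta\in\mathbb Z_{\ge0}^n$ with $1\le\sum_i\theta_i\le L$. There are $\binom{L+n}{n}-1$ such vectors. A word is valid if $c(w)\le\theta$ in lexicographic order. It is terminal, and finished, exactly if $c(w)=\theta$.

At a valid nonterminal word, let $j$ be the largest index with $c_j\ne\theta_j$. Then $c_j<\theta_j$. Define
$$d(w)=\theta_j-c_j+\sum_{i<j}\theta_i\in\{1,\dots,L\}.$$
There are three kinds of letter.

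- A letter $i<j$ leaves $c_n,\dots,c_j$ unchanged. It is idle.
- A letter $i>j$ makes $c_i=\theta_i+1$, while all higher coordinates still agree with $\theta$. It is fatal.
- The letter $j$ gives a vector $c'\le\theta$ whose coordinates below $j$ vanish. The new rank is $\sum_{i\le j}(\theta_i-c'_i)=d(w)-1$, so this letter is progressing.

Since $1/n\ge\alpha$, Assumptions 1–3 hold. For the score, fix an order-reversing embedding of the countable lexicographic order into $\mathbb R$ and apply it to $c(w)$. This score does not depend on $\theta$, and it places all valid words above all invalid ones.

**Lower bound.** Fix all random choices of the protocol, proposer and comparator. Consider the *null run*, in which no word is ever reported finished, stopped after $N$ proposer calls. It sees at most $N$ nonzero counter vectors.

The run on the system with parameter $\theta$ agrees with the null run until it sees a word with $c(w)=\theta$. It can therefore succeed for at most $N$ values of $\theta$. Averaging over the random choices and a uniform $\theta$ proves (ii). ∎

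### A.4 Proof of Corollary 1

Let $m=\min\{L,n\}$ and $S=L+n\ge2m$. Then
$$(S/m)^m\le\binom{L+n}{n}\le S^m.$$
If $m$ is bounded, the $\phi$-free form of Theorem 2(i) is polynomial in $S$.

Otherwise, pass to a subsequence on which $m\to\infty$. The left side is at least $S^{m/2}$ when $m\le\sqrt S$, and at least $2^{\sqrt S}$ when $m>\sqrt S$. Theorem 2(ii) then gives a superpolynomial lower bound. ∎

### A.5 Proof of Theorem 3

**Upper bound.** We have $(1-\eta)^{L+1}\ge1-\delta/2$ and $Tp\ge2L+8\ln(2/\delta)$. The Chernoff bound gives
$$\mathbb P\big(\mathrm{Bin}(T,p)<L\big)\le e^{-Tp/8}\le\delta/2.$$
Now apply Theorem 1. The call bound follows from $\ln(2/\varepsilon)=O(n\log(L/\delta)+\log(1/\phi))$.

**The hard family.** Put
$$t=\lfloor L/n\rfloor,\qquad\rho=\lceil t/(4\delta)\rceil,\qquad M_i=t\rho^{\,n-i}\quad(1\le i\le n).$$
Since $t/(4\delta)\ge1$, we have $\rho\le t/(2\delta)$.

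Use a word system on $\{1,\dots,n\}$, and let $C_i(w)$ count the letters of $w$ that are at least $i$. A word is finished when $C_n(w)=t$, and finished words cannot be extended.

Independently for each $i<n$, let $R_i$ be the set of values taken by $t$ independent uniform draws from $\{1,\dots,M_i\}$. For an unfinished word $u$, let $j(u)$ be the least $i<n$ with $C_i(u)+1\in R_i$. If there is no such $i$, let $j(u)=n$. A word is valid if each of its letters is at most $j(u)$, where $u$ is the prefix preceding that letter.

Valid finished words have rank zero. For a valid unfinished word, set
$$d(u)=t-C_n(u)+\sum_{i<n}\big|\{x\in R_i:x>C_i(u)\}\big|\in\{1,\dots,nt\}.$$
Appending a letter never increases any of these terms. Appending $j=j(u)$ lowers the rank: for $j<n$ it decreases the term for $R_j$, and for $j=n$ it decreases $t-C_n$ or finishes the word. The safe letters are $1,\dots,j(u)$, and $nt\le L$. Thus Assumptions 1–3 hold.

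**Lower bound.** The finished flags do not depend on the sets $R_i$. The protocol's output is therefore independent of these sets, however much it explores. It suffices to bound the probability that a fixed finished word $w$ of length at most $M_1$ is valid.

We have $C_1(w)\le M_1$ and $C_n(w)=M_n$. Let $i<n$ be the largest index with $C_i(w)\le M_i$. Then
$$C_{i+1}(w)\ge M_{i+1}=M_i/\rho.$$

Number the letters of $w$ that are at least $i$ from left to right. Let $A\subseteq\{1,\dots,M_i\}$ be the set of numbers given to letters strictly larger than $i$. Then $|A|\ge M_i/\rho$.

Suppose $x\in A\cap R_i$. The prefix $u$ preceding letter number $x$ has $C_i(u)+1=x$, so $j(u)\le i$. That letter exceeds $i$, so $w$ is invalid. Consequently,
$$\mathbb P(w\text{ is valid})\le\mathbb P(A\cap R_i=\emptyset)\le(1-1/\rho)^t\le e^{-2\delta}<1-\delta.$$
Averaging yields a fixed choice of the sets $R_i$ on which the protocol succeeds with length at most $M_1$ with probability less than $1-\delta$. Finally, $M_1\ge t^n/(4\delta)^{n-1}$. ∎

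### A.6 Proof of Proposition 1

Run $T=\lceil(2L+8\ln(2/\delta))/\alpha\rceil$ rounds, stopping at a finished state. In each round, draw one proposal and apply it only if it passes a test. We need a test that rejects a progressing proposal, or accepts a fatal one, with probability at most $\delta/(2T)$.

In case (a), make $\lceil\beta^{-1}\ln(2T/\delta)\rceil$ critic calls and reject if any of them rejects.

In case (b), first take the Copeland winner $a$ of a separate pool of $\lceil\alpha^{-1}\ln(6T/\delta)\rceil$ proposals. Use enough votes that all safe–fatal majorities are right except with probability $\delta/(6T)$. As in A.1, $a$ is then safe except with probability $\delta/(3T)$.

Next, compare $a$ with the proposal $\lceil2(\sigma-\tau)^{-2}\ln(6T/\delta)\rceil$ times. Reject if $a$ wins more than a fraction $1/2+(\sigma+\tau)/2$ of these votes. When $a$ is safe, Hoeffding's inequality bounds the error by $\delta/(6T)$.

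Some test errs with probability at most $\delta/2$. If none errs, the run stays valid and terminates after at most $L$ progressing proposals. Each round at a valid nonterminal state supplies one with conditional probability at least $\alpha$. The probability of running out of rounds without a test error is therefore at most $\mathbb P(\mathrm{Bin}(T,\alpha)<L)\le\delta/2$. ∎

### A.7 Proof of Theorem 4

**Part (i).** Let $\alpha'=(\alpha+\alpha_b)/2$ and $\Delta=(b+2)\alpha'-(b+1)\in(0,1]$. Run for
$$T=\Big\lceil\max\big\{2L/\Delta,\ 2(b+1)^2\Delta^{-2}\ln(2/\delta)\big\}\Big\rceil$$
steps. At each step, rank $k$ proposals as before and choose uniformly among the top $g=\lceil\alpha'k\rceil$. By Hoeffding's inequality, suitable $k,r=O(\log(2T/\delta))$ make each pool good, in the sense of A.1, except with probability $\delta/(2T)$.

In a good pool the top $g$ candidates are safe, and at most $k-g$ of them fail to progress. Let $X_s=-1$ if step $s$ is progressing and $X_s=b$ otherwise. From the first bad pool onward, and after termination, set $X_s=-1$ instead. Then
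$$\mathbb E[X_s\mid\text{past}]\le-1+(b+1)\frac{1-\alpha'}{\alpha'}=-\frac{\Delta}{\alpha'}\le-\Delta.$$
If all pools are good and the run has not terminated, then $\sum_{s\le T}X_s>-L\ge-\Delta T/2$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-\Delta^2T/(2(b+1)^2))\le\delta/2$.

**Part (ii).** Choose integers $u,M$ with $\max\{\alpha,1/2\}<u/M<\alpha_b$. Then $1/(b+1)<(M-u)/u<1$. Choose $\xi>0$ small enough that
$$q=(1-\xi)\,\frac{M-u}{u}>\frac1{b+1}.$$

Use a word system on $\{1,\dots,M\}$ whose root has rank $L>b$. Each word independently receives one of two types, which governs its actions when it is valid and nonterminal.

- With probability $\xi$, letters $1,\dots,u$ lower the rank by one and the other letters are fatal.
- Otherwise, a uniformly random $(M-u)$-subset of $\{1,\dots,u\}$ raises the rank by $b$, capped at $L$. All other letters lower it by one.

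Extensions of invalid words are invalid, and only terminal words are finished. Both types have $u$ progressing letters and an initial segment of safe letters, so Assumptions 1 and 2 hold.

Fix $\lambda>1$ close enough to $1$ that
$$q\lambda^{-b}+(1-q)\lambda\le1\qquad\text{and}\qquad(1-\xi)\lambda\le1.$$
The first inequality is achievable because its left side equals $1$ at $\lambda=1$ and has derivative $1-q(b+1)<0$ there.

Along a fixed word, let $Y_s=\lambda^{-d}$, where $d$ is the rank after $s$ letters. Freeze $Y_s$ at $0$ after a fatal letter and at $1$ after termination. If $1\le d\le L-b$, then $\mathbb E[Y_{s+1}\mid\text{past}]\le Y_s$, by the first inequality when the next letter is at most $u$ and by the second otherwise. If $d>L-b$, then $Y_{s+1}\le\lambda^{b-L}$. Hence $\mathbb EY_s\le(s+1)\lambda^{b-L}$.

A fixed word of length at most $N$ is therefore terminal with probability at most $(N+1)\lambda^{b-L}$. As in A.3, a protocol with $N$ proposer calls succeeds only if its null run sees a terminal word. That run is independent of the types and sees at most $N$ nonempty words, each of length at most $N$. The average success probability is thus at most $N(N+1)\lambda^{b-L}$, which proves (ii).

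**Part (iii).** Let $t=\lfloor L/2\rfloor-1$. Use a word system on $\{1,2\}$ in which a word finishes at its $t$-th letter $2$. In each pair of positions $\{2i-1,2i\}$, independently mark one position uniformly at random. A word is valid if it has no $2$ in a marked position.

Let $h(s)\in\{0,1,2\}$ equal one plus the number of unmarked positions minus the number of marked positions among the first $s$. Valid finished words have rank zero. Give a valid unfinished word $w$ containing $y$ twos the rank
$$d(w)=2(t-y)+h(|w|)\in\{2,\dots,L\}.$$
At a marked position, $1$ is progressing and $2$ is fatal. At an unmarked position, $1$ raises the rank by one and $2$ is progressing. So the assumptions hold with coverage $1/2$.

The finished flags, and hence the protocol's output, are independent of the marks. A fixed finished word is certainly invalid if two of its twos share a pair of positions. Otherwise it is valid with probability $2^{-t}$. Averaging over the marks proves (iii). ∎
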